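# Bounding latent inequality from ordinal data with random thresholds

Claude

*Autonomous unpublished manuscript*

**Summary.** Kaplan and Zhao (2023) show that, with non-random thresholds, a crossing of two ordinal CDFs identifies a rectangle of quantile pairs at which one latent distribution has the wider interquantile range. I allow thresholds to vary across individuals, independently of the latent outcome and with the same distribution in both groups up to a shift. If the thresholds are likelihood ratio ordered, a rectangle with the same side lengths still exists, though its location is generally unknown. Moreover, the area of all such pairs has a lower bound that exceeds the area of that rectangle and is sharp with three categories. The ordering is necessary for every crossing to be informative, and I give explicit bounds when it holds approximately and the crossing is large enough. For any number of categories, I find the exact condition under which the data imply some wider range when the threshold distribution is unrestricted, and the sharp bound on the area when thresholds are non-random. Claims of sharpness, exactness, and strict improvement assume that every category has positive probability.

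**Keywords:** Dispersive order, Likelihood ratio order, Partial identification, Quantiles, Reporting heterogeneity.

## 1. Introduction

This paper compares the dispersion of two latent distributions when respondents disagree about what the ordinal categories mean. For example, two equally healthy people may answer "fair" and "good" because they place the boundary between those words differently.

The starting point is Theorem 2.1 of Kaplan and Zhao (2023), hereafter KZ. They assume that everyone in a group uses the same thresholds, and that the two groups' thresholds differ by a constant. Suppose the ordinal CDF of $Y$ exceeds that of $X$ by $d_1>0$ at category $j$ and falls short by $d_2>0$ at a higher category $k$. KZ show that the latent $\tau_2$–$\tau_1$ interquantile range is then wider for $Y^*$ than for $X^*$ on a $d_1\times d_2$ rectangle of pairs $(\tau_1,\tau_2)$. They mention random thresholds as something that parametric models can accommodate.

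I extend their theorem to random thresholds without a parametric model. Throughout, thresholds are independent of the latent outcome. For this overview, they also have the same distribution in both groups up to a shift, and every category has positive probability. Let $\mathcal W$ be the set of pairs at which $Y^*$ has the wider range. There are three main findings.

First, suppose thresholds $j$ and $k$ are likelihood ratio ordered. This covers non-random thresholds and additive reporting noise with any log-concave density. Then $\mathcal W$ still contains a $d_1\times d_2$ rectangle, and its area is at least
$$
d_1d_2\left[1+\frac{F_Y(k)-F_Y(j)}{\max\{F_Y(j),\,1-F_Y(k)\}}\right].
$$
Thus weaker assumptions guarantee more than the area $d_1d_2$ in KZ's theorem. With three categories the bound is attained. The cost of random thresholds is that the rectangle's location is generally not identified.

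Second, I determine how much the ordering matters. Whenever it fails, some pair of latent distributions produces a crossing even though every interquantile range goes the other way. Large crossings remain informative, however. With no restriction on the threshold distribution, the data imply $\mathcal W\ne\emptyset$ if and only if
$$
\min_j\frac{F_X(j)}{F_Y(j)}+\min_k\frac{1-F_X(k)}{1-F_Y(k)}<1 .
$$
A sensitivity parameter $\kappa\in[0,1]$ connects the unrestricted and ordered cases. With three categories, I give the exact condition for every $\kappa$.

Third, under KZ's own assumptions, I derive the sharp lower bound on the area of $\mathcal W$ for any number of categories. In their general health example, it is almost 14 times the area of the set that they identify.

These results build on the theory of stochastic orders. The statement $\mathcal W=\emptyset$ means that $Y^*$ is below $X^*$ in the dispersive order, which can be characterized by single crossings of shifted CDFs (Shaked, 1982). Likelihood ratio ordering preserves single crossing (Karlin and Rubin, 1956), and its necessity for this purpose is also known (e.g., Athey, 2002; Orrillo, 2026). Relatedly, log-concave noise preserves the dispersive order (Lewis and Thompson, 1981; Lynch, Mimmack, and Proschan, 1983). The bare conclusion $\mathcal W\neq\emptyset$ under the ordering follows from that theory, and my necessity proof adapts its two-interval argument. The contributions here are the bounds on the size of $\mathcal W$, their sharpness, and the exact conditions that apply without the ordering.

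The results also add to the literature on what ordinal responses identify. Bond and Lang (2019) show that latent means can rarely be ranked. Goff (2022) allows individual thresholds, including ones that depend on the latent outcome, but studies weighted averages of causal effects rather than dispersion. Measuring $\mathcal W$ by its area parallels Álvarez-Esteban et al. (2017), who measure departures from stochastic dominance by the length of a set of quantile indices.

Section 2 states the identification results, including a between-group counterpart. Section 3 gives confidence bounds, and Section 4 revisits KZ's example. Proofs are in Appendix A. CDF abbreviates cumulative distribution function.

## 2. Identification of latent relationships

Section 2.1 sets out the model. Sections 2.2–2.4 treat within-group inequality (dispersion), and Section 2.5 treats between-group inequality (higher quantiles).

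### 2.1. Setting and assumptions

The latent variables $X^*$ and $Y^*$ have arbitrary CDFs $F_X^*$ and $F_Y^*$. Their quantile functions are $Q_X^*$ and $Q_Y^*$, where $Q(\tau)=\inf\{x:F(x)\ge\tau\}$. The observed variables $X$ and $Y$ take values in $\{1,\dots,J\}$ and have CDFs $F_X$ and $F_Y$. Category indices $j,k$ range over $1,\dots,J-1$.

**Assumption 2.1.** *There are real random thresholds $\Gamma_1\le\dots\le\Gamma_{J-1}$ independent of $X^*$, and $\Lambda_1\le\dots\le\Lambda_{J-1}$ independent of $Y^*$, such that $X\le j$ iff $X^*\le\Gamma_j$, and $Y\le j$ iff $Y^*\le\Lambda_j$.*

It follows that $F_X(j)=\mathrm E[F_X^*(\Gamma_j)]$ and $F_Y(j)=\mathrm E[F_Y^*(\Lambda_j)]$. Each ordinal CDF value is now an average of latent CDF values.

The next two assumptions concern a given pair of categories $j<k$. Write $\le_{\rm st}$ for the usual stochastic order.

**Assumption 2.2.** *For some constant $\Delta$, $\Lambda_j\le_{\rm st}\Gamma_j+\Delta$ and $\Gamma_k+\Delta\le_{\rm st}\Lambda_k$.*

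The leading case is a *common shift*, meaning that $\Lambda_i$ is distributed as $\Gamma_i+\Delta$ for every $i$. With non-random thresholds, Assumption 2.2 only requires $\Lambda_k-\Lambda_j\ge\Gamma_k-\Gamma_j$.

Let $\mu$ and $\nu$ be the distributions of $\Gamma_j$ and $\Gamma_k$. For sets, $I<I'$ means that every point of $I$ is below every point of $I'$.

**Assumption 2.3.** *For a given $\kappa\in[0,1]$, $\mu(I)\nu(I')\ge\kappa\,\mu(I')\nu(I)$ for all Borel sets $I<I'$.*

With $\kappa=0$ this imposes nothing. With $\kappa=1$ it is the likelihood ratio order (Dümbgen and Mösching, 2023, Thm. 1). That order holds if the thresholds are non-random, or if their ranges do not overlap. It also holds if $\Gamma_i=\gamma_i+\varepsilon$ for constants $\gamma_i$ and noise $\varepsilon$ with a log-concave density, however large its variance. If the density of $\varepsilon$ only lies between $f$ and $Cf$ for some log-concave function $f$, then the assumption holds with $\kappa=C^{-2}$. Thus $1/\kappa$ bounds an odds ratio, in the spirit of the sensitivity analysis of Rosenbaum (2002).

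The object of interest is
$$
\mathcal W\equiv\{(\tau_1,\tau_2):0<\tau_1<\tau_2<1,\ \ Q_X^*(\tau_2)-Q_X^*(\tau_1)<Q_Y^*(\tau_2)-Q_Y^*(\tau_1)\}.
$$
With $|\cdot|$ denoting Lebesgue measure, $2|\mathcal W|$ is the share of all interquantile ranges that are wider for $Y^*$.

Intervals of quantile indices are always intersected with $(0,1)$, and $(a,b]$ is empty if $a\ge b$. A *model* specifies the latent and threshold distributions. It *matches the data* if it generates $F_X$ and $F_Y$. The data have *full support* if every category has positive probability in both groups.

### 2.2. Within-group inequality

Suppose the ordinal CDFs cross between categories $j<k$:
$$
d_1\equiv F_Y(j)-F_X(j)>0,\qquad d_2\equiv F_X(k)-F_Y(k)>0. \tag{2.1}
$$

For intuition, take a common shift with $\Delta=0$. The latent gap $F_Y^*-F_X^*$ averages $d_1$ under $\mu$, so it is at least $d_1$ at some point $s$. Likewise, it is at most $-d_2$ at some point $t$. If $s<t$, then KZ's argument applies with $s$ and $t$ as thresholds. But overlapping threshold distributions may allow $t<s$, which would reverse the conclusion. The proof uses Assumption 2.3 to find a point with enough of the positive gap on its left and enough of the negative gap on its right.

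Define
$$
\rho_1\equiv\frac{d_1}{F_Y(j)},\qquad
\rho_2\equiv\frac{d_2}{1-F_Y(k)},\qquad
\omega\equiv\min\{F_Y(j),1-F_Y(k)\},
$$
$$
\theta\equiv1-\frac{1-\kappa}{\rho_1+\rho_2+2\sqrt{\kappa\rho_1\rho_2}} .
$$
When $\kappa=1$, every crossing has $\theta=1$. In general, rearranging gives
$$
\theta>0\iff\sqrt\kappa>\sqrt{(1-\rho_1)(1-\rho_2)}-\sqrt{\rho_1\rho_2}. \tag{2.2}
$$

Theorem 2.1 is the main result.

**Theorem 2.1.** *Let Assumptions 2.1–2.3 and (2.1) hold, and suppose $\theta>0$.*

*(i) There are points $s<t$, in the supports of $\Gamma_j$ and $\Gamma_k$ respectively, such that the intervals*
$$
I_1=(F_X^*(s),F_Y^*(s+\Delta)],\qquad I_2=(F_Y^*(t+\Delta),F_X^*(t)]
$$
*satisfy $|I_1|\ge\theta d_1$, $|I_2|\ge\theta d_2$, and $I_1\times I_2\subseteq\mathcal W$.*

*(ii) The area of $\mathcal W$ satisfies*
$$
|\mathcal W|\ \ge\ \theta^2\rho_1\rho_2\,\omega(1-\omega)
=\theta^2d_1d_2\left[1+\frac{F_Y(k)-F_Y(j)}{\max\{F_Y(j),1-F_Y(k)\}}\right]. \tag{2.3}
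$$

With non-random thresholds and a common shift, $\kappa=\theta=1$ and each support is a single point. Part (i) then gives $(F_X(j),F_Y(j)]\times(F_Y(k),F_X(k)]\subseteq\mathcal W$, which is KZ's Theorem 2.1. (Their statement prints $j$ in the second interval, but their proof uses $k$.) Exchanging the groups in the assumptions and conclusion handles the opposite crossing.

### 2.3. Within-group inequality: sharpness and necessity

Theorem 2.2 shows that when $\kappa=1$, no better bounds can be written in terms of the four CDF values in (2.1). It also shows that the likelihood ratio order is exactly what makes every crossing informative.

**Theorem 2.2.**

*(i) Let $J=3$, and let the data have full support and satisfy (2.1). For each $q\in[F_Y(1),F_Y(2)]$, there is a model with latent densities that satisfies Assumptions 2.1–2.3 with a common shift and $\kappa=1$, matches the data, and has*
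$$
\mathcal W=(q-\rho_1q,\ q]\times(q,\ q+\rho_2(1-q)].
$$
*The first side has length $d_1$ when $q=F_Y(1)$, and the second has length $d_2$ when $q=F_Y(2)$. One of these two choices gives equality in (2.3).*

*(ii) Fix any threshold distribution, shared by both groups, for which Assumption 2.3 with $\kappa=1$ fails. Under Assumption 2.1, there are latent distributions with densities for which (2.1) holds, yet every interquantile range is strictly wider for $X^*$.*

If $F_Y(1)\le(1-\rho_1)F_Y(2)$, then the two extreme rectangles in part (i) are disjoint. In that case no particular pair $(\tau_1,\tau_2)$ is known to be in $\mathcal W$, which is why Theorem 2.1 concerns size rather than location.

When $\kappa<1$, the crossing must be large enough to be informative. Theorem 2.3 says exactly how large.

**Theorem 2.3.** *Let the data have full support.*

*(i) Let $J=3$, let (2.1) hold, and fix $\kappa\in[0,1]$. Some model satisfying Assumptions 2.1–2.3 matches the data and has $\mathcal W=\emptyset$ if and only if*
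$$
\psi(p)\equiv\Bigl(1-\frac{\rho_1}{1-p}\Bigr)\Bigl(1-\frac{\rho_2}{p}\Bigr)\ge\kappa
\quad\text{for some }p\in[F_X(1),F_X(2)]\text{ with }\rho_2\le p\le1-\rho_1. \tag{2.4}
$$
*Define $p^*$ by $p^*/(1-p^*)=\sqrt{\rho_2(1-\rho_1)/[\rho_1(1-\rho_2)]}$. If $F_X(1)\le p^*\le F_X(2)$, then (2.4) is equivalent to $\theta\le0$.*

*(ii) For any $J\ge2$, consider all models that satisfy Assumption 2.1 with a common shift and match the data. All of them have $\mathcal W\ne\emptyset$ if and only if*
$$
\min_j\frac{F_X(j)}{F_Y(j)}+\min_k\frac{1-F_X(k)}{1-F_Y(k)}<1. \tag{2.5}
$$

For example, (2.5) holds if each of the two extreme categories is more than twice as likely for $Y$ as for $X$.

### 2.4. Within-group inequality: non-random thresholds

More can be said under KZ's assumptions. Let
$$
\mathcal T_X\equiv\bigcup_j(F_X(j),F_Y(j)],\qquad
\mathcal T_Y\equiv\bigcup_j(F_Y(j),F_X(j)],
$$
$$
\mathcal T\equiv\{(\tau_1,\tau_2)\in\mathcal T_X\times\mathcal T_Y:\tau_1<\tau_2\},\qquad
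\mathcal R\equiv(0,1)\setminus(\mathcal T_X\cup\mathcal T_Y).
$$
Applying KZ's theorem to every pair of categories gives $\mathcal T\subseteq\mathcal W$.

Now take $(\tau_1,\tau_2)\in\mathcal T$ and any $u$ between them. Interquantile ranges add, so at least one of $(\tau_1,u)$ and $(u,\tau_2)$ is in $\mathcal W$, even if the data cannot say which. Theorem 2.4 gives the exact value of this extra information.

**Theorem 2.4.** *Let Assumption 2.1 hold with non-random thresholds and a common shift. Then*
$$
|\mathcal W|\ \ge\ |\mathcal T|+\int_{\mathcal R}\min\bigl\{|\mathcal T_X\cap(0,u)|,\ |\mathcal T_Y\cap(u,1)|\bigr\}\,du. \tag{2.6}
$$
*For any $J$ and any data with full support, some such model with latent densities matches the data and attains (2.6). Also, for each pair outside $\mathcal T$, some such model matches the data and excludes that pair from $\mathcal W$.*

Thus KZ's set cannot be enlarged pair by pair, but it can greatly understate the area. With $J=3$ and (2.1), the bound is
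$$
d_1d_2+[F_Y(2)-F_Y(1)]\min\{d_1,d_2\}.
$$
This is of first order in the CDF gaps, whereas $|\mathcal T|=d_1d_2$ is of second order.

### 2.5. Between-group inequality

KZ's Theorem 2.2 gives $Q_X^*(\tau)>Q_Y^*(\tau)$ on $\mathcal T_X$ when thresholds are non-random and weakly lower for $Y$. Its counterpart for random thresholds does not need Assumption 2.3.

**Theorem 2.5.** *Let Assumption 2.1 hold with $\Lambda_j\le_{\rm st}\Gamma_j$ for all $j$, and let the data have full support.*

*(i) If $F_X(j)<F_Y(j)$, then $Q_X^*>Q_Y^*$ on some interval of length $F_Y(j)-F_X(j)$.*

*(ii) $Q_X^*(\tau)>Q_Y^*(\tau)$ for every $\tau\in(0,1)$ such that*
$$
\frac{F_X(j)}{\tau}+\frac{1-F_Y(j)}{1-\tau}\le1\quad\text{for some }j. \tag{2.7}
$$

*(iii) If $F_X\le F_Y$ at all categories and (2.7) fails, then some model satisfying the assumptions matches the data and has $Q_X^*(\tau)<Q_Y^*(\tau)$.*

Part (i) is essentially Proposition 2.2 of Álvarez-Esteban et al. (2017) combined with averaging. Parts (ii) and (iii) concern which specific quantiles remain ranked.

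## 3. Confidence bounds for latent inequality

Both area bounds are monotone in the ordinal evidence, so existing confidence limits can be plugged in. Let $\beta_\kappa(a_1,b_1,b_2,a_2)$ be the right side of (2.3) evaluated at
$$
(F_X(j),F_Y(j),F_Y(k),F_X(k))=(a_1,b_1,b_2,a_2).
$$
Set it to zero unless $0\le a_1<b_1\le b_2<a_2\le1$ and $\theta>0$.

**Corollary 3.1.**

*(i) Let Assumptions 2.1–2.3 hold for a predetermined pair $j<k$. Suppose that $\hat a_1\ge F_X(j)$, $\hat b_1\le F_Y(j)$, $\hat b_2\ge F_Y(k)$, and $\hat a_2\le F_X(k)$ hold jointly with probability at least $1-\alpha+o(1)$. Then*
$$
\mathrm P\{|\mathcal W|\ge\beta_\kappa(\hat a_1,\hat b_1,\hat b_2,\hat a_2)\}\ge1-\alpha+o(1).
$$

*(ii) Under the assumptions of Theorem 2.4, suppose $\hat{\mathcal T}_X\subseteq\mathcal T_X$ and $\hat{\mathcal T}_Y\subseteq\mathcal T_Y$ jointly with probability at least $1-\alpha+o(1)$. Then the right side of (2.6), computed from these sets, is a lower confidence bound for $|\mathcal W|$ at the same level.*

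KZ's Methods 3.2 and 3.3 supply these inputs when the samples are independent and the empirical CDFs are asymptotically normal with consistently estimated covariances.

## 4. Empirical illustration

KZ's Table 1 reports the following CDFs of general health for U.S. men in poverty. I treat these point estimates as population values and make no claim of statistical significance.

| Year | $F(1)$ | $F(2)$ | $F(3)$ | $F(4)$ |
|---|---|---|---|---|
| 2006 ($X$) | 0.0439 | 0.1560 | 0.4558 | 0.7062 |
| 2008 ($Y$) | 0.0485 | 0.1656 | 0.4490 | 0.6710 |

Under a common shift, they imply the following lower bounds for the ranges that were wider in 2008.

| Result | Thresholds | Area | Share of all ranges |
|---|---|---|---|
| KZ, all category pairs | non-random | 0.00060 | 0.12% |
| Theorem 2.4 | non-random | 0.00817 | 1.63% |
| Theorem 2.1, $(j,k)=(2,4)$ | random, $\kappa=1$ | 0.00086 | 0.17% |

Under KZ's assumptions, the sharp bound is 13.7 times their area. Even with log-concave reporting noise of any variance, the guaranteed area exceeds theirs in this example.

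Some violation of the likelihood ratio order can also be tolerated. For $(j,k)=(1,4)$, $\rho_1=0.095$ and $\rho_2=0.107$, so (2.2) gives $\mathcal W\ne\emptyset$ whenever $\kappa\ge0.64$. However, the left side of (2.5) is 1.80. With an unrestricted threshold distribution, these data are therefore consistent with no interquantile range having widened.

## 5. Conclusion

With independent random thresholds and a common shift, every ordinal CDF crossing is evidence about latent dispersion exactly when the relevant thresholds are likelihood ratio ordered. Sufficiently large crossings remain informative without that order. The area bounds are sharp for non-random thresholds with any number of categories, and for likelihood ratio ordered thresholds with three categories. I have not determined the sharp area when $\kappa<1$, or when random thresholds are combined with the information in more than three categories.

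## Appendix A: Proofs of Results

For the within-group results, subtract $\Delta$ from $Y^*$ and its thresholds. This changes neither $Y$ nor $\mathcal W$, so take $\Delta=0$. Write
$$
D=F_Y^*-F_X^*,\qquad\delta=Q_Y^*-Q_X^*,\qquad A=\{u\in(0,1):\delta(u)<0\},\qquad B=(0,1)\setminus A,
$$
and let $D^+$ and $D^-$ be the positive and negative parts of $D$. Then $\mathcal W=\{(u,v):u<v,\ \delta(u)<\delta(v)\}$. Because $Q(u)\le s$ iff $u\le F(s)$, for every real $s$,
$$
(F_X^*(s),F_Y^*(s)]\subseteq A,\qquad(F_Y^*(s),F_X^*(s)]\subseteq B,\qquad\{(u,v)\in A\times B:u<v\}\subseteq\mathcal W. \tag{A.1}
$$

**Proof of Theorem 2.1:**

*Step 1: reduction.* Let $a_1=F_X(j)$, $a_2=F_X(k)$, $b_1=\int F_Y^*\,d\mu$, and $b_2=\int F_Y^*\,d\nu$. Assumption 2.2 and $\Gamma_j\le\Gamma_k$ give
$$
F_Y(j)\le b_1\le b_2\le F_Y(k).
$$
Replacing $(F_Y(j),F_Y(k))$ with $(b_1,b_2)$ weakly increases $d_1,d_2,\rho_1,\rho_2,\theta$, and $\omega$, and it keeps $\omega\le1/2$. It therefore strengthens both conclusions. So assume $F_Y(j)=b_1$ and $F_Y(k)=b_2$. Then $\int D\,d\mu=d_1$ and $\int D\,d\nu=-d_2$.

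*Step 2: an alternative that holds at every cut.* Partition the real line into sets $S<S'$. Choose $p\in[0,1]$ with $F_X^*\le p$ on $S$ and $F_X^*\ge p$ on $S'$. Define
$$
U_1=\int_SD^-d\mu,\qquad V_1=\int_{S'}D^+d\mu,\qquad U_2=\int_{S'}D^+d\nu,\qquad V_2=\int_SD^-d\nu .
$$
Apply Assumption 2.3 to the upper level sets of $D^-1_S$ and $D^+1_{S'}$, and integrate over the two levels. This gives
$$
U_1U_2\ge\kappa V_1V_2. \tag{A.2}
$$
On $S$, $D^-\le(p-F_Y^*)^+\le p(1-F_Y^*)$. On $S'$, $D^+\le(F_Y^*-p)^+\le(1-p)F_Y^*$. Hence
$$
V_1\le(1-p)b_1,\qquad V_2\le p(1-b_2), \tag{A.3}
$$
$$
U_1\le p(1-b_1),\qquad U_2\le(1-p)b_2. \tag{A.4}
$$

I claim that
$$
\int_SD^+d\mu\ge\theta d_1\quad\text{or}\quad\int_{S'}D^-d\nu\ge\theta d_2. \tag{A.5}
$$
Suppose both fail. Since
$$
d_1\le\int_SD^+d\mu+V_1-U_1,\qquad d_2\le\int_{S'}D^-d\nu+V_2-U_2,
$$
we get $V_i-U_i>(1-\theta)d_i\ge0$ for $i=1,2$. Thus $\xi_i\equiv U_i/V_i\in[0,1)$, and $\xi_1\xi_2\ge\kappa$ by (A.2). Using $V_i-U_i=(1-\xi_i)V_i$ and (A.3),
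$$
1-p>\frac{(1-\theta)\rho_1}{1-\xi_1},\qquad p>\frac{(1-\theta)\rho_2}{1-\xi_2}.
$$
Add these inequalities and multiply by $1-\xi_1\xi_2>0$. With $z=(1-\xi_2)/(1-\xi_1)$, the arithmetic–geometric mean inequality gives
$$
\begin{aligned}
1-\kappa\ \ge\ 1-\xi_1\xi_2
&>(1-\theta)\bigl(\rho_1+\rho_2+\rho_1\xi_1z+\rho_2\xi_2/z\bigr)\\
&\ge(1-\theta)\bigl(\rho_1+\rho_2+2\sqrt{\kappa\rho_1\rho_2}\bigr)=1-\kappa .
\end{aligned}
$$
This contradiction proves (A.5).

*Step 3: a point at which both inequalities hold.* Let
$$
L_1(x)=\int_{(-\infty,x]}D^+d\mu,\qquad L_2(x)=\int_{[x,\infty)}D^-d\nu .
$$
The function $L_1$ is nondecreasing and right-continuous, and $L_2$ is nonincreasing and left-continuous. So $\{L_1\ge\theta d_1\}$ and $\{L_2\ge\theta d_2\}$ are closed. They cover $\mathbb R$, by (A.5) with $S=(-\infty,x]$. Neither is all of $\mathbb R$, because $L_1(-\infty)=L_2(\infty)=0$ and $\theta>0$. Since $\mathbb R$ is connected, they intersect. Fix $x$ with
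$$
L_1(x)\ge\theta d_1,\qquad L_2(x)\ge\theta d_2. \tag{A.6}
$$

*Step 4: part (i).* Some $s\le x$ in the support of $\mu$ has $D(s)\ge\theta d_1$. Otherwise $D^+1_{(-\infty,x]}<\theta d_1$ would hold $\mu$-almost surely, contrary to (A.6). Similarly, some $t\ge x$ in the support of $\nu$ has $D(t)\le-\theta d_2$. These points differ, so $s<t$. Because $F_Y^*(s)\le F_Y^*(t)$, we have $I_1<I_2$, and (A.1) gives $I_1\times I_2\subseteq\mathcal W$.

*Step 5: part (ii).* Let $c=F_Y^*(x)$ and $r_i=\theta\rho_i\in(0,1]$. For $u\in(0,1)$, define
$$
G(u)=\mu\{s\le x:F_Y^*(s)\ge u\},\qquad H(u)=\nu\{t\ge x:F_Y^*(t)<u\}.
$$
Both take values in $[0,1]$. The function $G$ is nonincreasing, vanishes on $(c,1)$, and has $\int_0^1G\le b_1$. The function $H$ is nondecreasing, vanishes on $(0,c]$, and has $\int_0^1H\le1-b_2$.

By (A.1), $D^+(s)\le|A\cap(0,F_Y^*(s)]|$ and $D^-(t)\le|B\cap(F_Y^*(t),1)|$. Fubini's theorem and (A.6) then give
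$$
\int_AG\ge\theta d_1=r_1b_1,\qquad\int_BH\ge\theta d_2=r_2(1-b_2). \tag{A.7}
$$
Let $A_1,B_1$ be the parts of $A,B$ in $(0,c]$, and let $A_2,B_2$ be their parts in $(c,1)$. Put $y_1=|A_1|/r_1$ and $y_2=|B_2|/r_2$. Since $G,H\le1$, (A.7) implies $y_1\ge b_1\ge\omega$ and $y_2\ge1-b_2\ge\omega$.

Let $N_i$ be the area of $\{(u,v)\in A_i\times B_i:u<v\}$. Because $1\{u<v\}\ge G(u)-G(v)$,
$$
N_1\ge\int_{A_1}\int_{B_1}[G(u)-G(v)]\,dv\,du
=c\int_AG-|A_1|\int_0^1G\ \ge\ r_1b_1(c-y_1).
$$
Because $1\{u<v\}\ge H(v)-H(u)$, the same calculation gives
$$
N_2\ge(1-c)\int_BH-|B_2|\int_0^1H\ \ge\ r_2(1-b_2)(1-c-y_2).
$$
Both $N_i$ are nonnegative, and both $r_1b_1$ and $r_2(1-b_2)$ are at least $r_1r_2\omega$. Therefore
$$
N_1\ge r_1r_2\omega(c-y_1),\qquad N_2\ge r_1r_2\omega(1-c-y_2).
$$
Finally, by (A.1),
$$
\begin{aligned}
|\mathcal W|\ge|A_1||B_2|+N_1+N_2
&\ge r_1r_2\,[\,y_1y_2+\omega(1-y_1-y_2)\,]\\
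&=r_1r_2\,[\,(y_1-\omega)(y_2-\omega)+\omega(1-\omega)\,]\\
&\ge\theta^2\rho_1\rho_2\,\omega(1-\omega).
\end{aligned}
$$
For the equality in (2.3), let $M=\max\{b_1,1-b_2\}$, and note that $b_1(1-b_2)=\omega M$ and $1-\omega=M+b_2-b_1$. ∎

**Proof of Theorem 2.2:**

(i) Let $p=q-\rho_1q$ and $r=q+\rho_2(1-q)$. Define
$$
Q_X^*(u)=u+4\cdot1\{u>p\}+4\cdot1\{u>r\},\qquad Q_Y^*(u)=u+2+4\cdot1\{u>q\}.
$$
Both distributions have densities. At the points $0,4,6,10$, the pair $(F_X^*,F_Y^*)$ equals $(0,0)$, $(p,q)$, $(r,q)$, and $(1,1)$, respectively.

In both groups, let the first threshold equal $4$ with probability $F_Y(1)/q$ and $0$ otherwise. Let the second equal $6$ with probability $[1-F_Y(2)]/(1-q)$ and $10$ otherwise. The ranges do not overlap, so Assumption 2.3 holds with $\kappa=1$. The model reproduces $F_Y$ directly. It also gives
$$
\mathrm P(X\le1)=(1-\rho_1)F_Y(1)=F_X(1),\qquad\mathrm P(X>2)=(1-\rho_2)[1-F_Y(2)]=1-F_X(2).
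$$

On $(0,p]$, $(p,q]$, $(q,r]$, and $(r,1)$, the function $\delta$ equals $2,-2,2,-2$. Hence $\mathcal W=(p,q]\times(q,r]$, with area $\rho_1\rho_2q(1-q)$. One of the two endpoint choices of $q$ has $q(1-q)=\omega(1-\omega)$.

(ii) By Theorem 1 of Dümbgen and Mösching (2023), the inequality in Assumption 2.3 with $\kappa=1$ holds for all Borel sets if it holds for all adjacent intervals $(x,y]$ and $(y,z]$. Apply this to the distributions of $-\Gamma_k$ and $-\Gamma_j$. It yields adjacent intervals $I=[x,y)$ and $I'=[y,z)$ with $\mu(I')\nu(I)>\mu(I)\nu(I')$. So we can choose $p$ with
$$
\frac{\nu(I')}{\nu(I\cup I')}<p<\frac{\mu(I')}{\mu(I\cup I')}.
$$
Let $X^*$ equal $x$ with probability $p$ and $z$ otherwise, and let $Y^*=y$. Then $D=1_{I'}-p1_{I\cup I'}$. Hence $\int D\,d\mu>0>\int D\,d\nu$, which is (2.1). Also, $\delta$ is nonincreasing.

Now subtract $2\epsilon(1-u)$ from $Q_X^*(u)$ and $\epsilon(1-u)$ from $Q_Y^*(u)$. The new distributions have densities, and $\delta$ becomes strictly decreasing. As $\epsilon\downarrow0$, the quantile functions increase to the original ones, so the CDFs converge at every point. By dominated convergence, (2.1) persists for small $\epsilon>0$. ∎

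The proofs of Theorems 2.3 and 2.5 use the following construction. Given CDFs $\pi_1\ge\dots\ge\pi_m$ on $\{1,\dots,J\}$, let $Z$ be uniform on $(0,1)$ and independent of the latent variable. In both groups, use the thresholds
$$
\Gamma_j=1+2\,\#\{i:\pi_i(j)\ge Z\}. \tag{A.8}
$$
They are nondecreasing in $j$. A latent value in $(2i,2i+1]$ is at most $\Gamma_j$ iff $Z\le\pi_i(j)$, so it produces a response with CDF $\pi_i$.

**Proof of Theorem 2.3:**

*A model with $\mathcal W=\emptyset$.* Suppose $p\in(0,1)$ satisfies
$$
F_X(j)\ge pF_Y(j)\quad\text{and}\quad1-F_X(j)\ge(1-p)[1-F_Y(j)]\qquad\text{for all }j. \tag{A.9}
$$
Then
$$
\pi_1=\min\{F_X/p,1\},\qquad\pi_2=F_Y,\qquad\pi_3=(F_X-p)^+/(1-p)
$$
are CDFs with $\pi_1\ge\pi_2\ge\pi_3$. Use (A.8) with $Q_X^*(u)=2+u+4\cdot1\{u>p\}$ and $Q_Y^*(u)=4+u$. The model matches the data because $p\pi_1+(1-p)\pi_3=F_X$. The function $\delta$ is nonincreasing, so $\mathcal W=\emptyset$.

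*Part (ii).* Both minima in (2.5) are positive. If (2.5) fails, then some $p\in(0,1)$ satisfies (A.9), and the model above applies.

If (2.5) holds, let $j$ and $k$ be the minimizers. Both ratios are below one, so $d_1,d_2>0$. The sum of the ratios is at least $F_X(j)+1-F_X(k)$, so $j<k$. Also, (2.5) says $\rho_1+\rho_2>1$. Thus Theorem 2.1 applies with $\kappa=0$ and $\theta>0$.

*Part (i), sufficiency of (2.4).* Write $a_i=F_X(i)$ and $b_i=F_Y(i)$, and take $p$ from (2.4). The inequalities $\rho_2\le p\le1-\rho_1$ and (2.1) imply (A.9). It remains to check Assumption 2.3 in the model above.

The thresholds take values in $\{1,3,5,7\}$. Since $a_1\le p\le a_2$, we have $\mu\{7\}=\nu\{1\}=0$. So the only pair $s<t$ with $\mu\{t\}\nu\{s\}>0$ is $(3,5)$. For that pair,
$$
\frac{\mu\{3\}\nu\{5\}}{\mu\{5\}\nu\{3\}}
=\frac{a_1/p-b_1}{b_1}\cdot\frac{b_2-(a_2-p)/(1-p)}{1-b_2}
=\frac{1-\rho_1-p}{p}\cdot\frac{p-\rho_2}{1-p}=\psi(p)\ge\kappa .
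$$
Summing over atoms gives Assumption 2.3.

*Part (i), necessity of (2.4).* Suppose $\mathcal W=\emptyset$. Make the reduction in Step 1 of the proof of Theorem 2.1. This is harmless because it leaves $F_X$ unchanged, and (2.4) for larger $\rho_1,\rho_2$ implies (2.4) for smaller ones.

By (A.1), there are no $s<t$ with $D(s)>0>D(t)$. Let $S=\{s:D(t)<0\text{ for some }t\ge s\}$, and let $S'$ be its complement. Then $S<S'$, with $D\le0$ on $S$ and $D\ge0$ on $S'$. Apply Step 2 of that proof with $p=\sup_SF_X^*$. Here $V_i=U_i+d_i>0$.

The bounds (A.3) also hold for some $p\in[a_1,a_2]$. Indeed, if $p<a_1$, then (A.4) gives
$$
V_1\le a_1(1-b_1)+d_1=(1-a_1)b_1,
$$
so (A.3) holds with $a_1$ in place of $p$. If $p>a_2$, then (A.4) gives
$$
V_2\le(1-a_2)b_2+d_2=a_2(1-b_2),
$$
so (A.3) holds with $a_2$ in place of $p$. For the resulting $p\in[a_1,a_2]$,
$$
0\le\frac{U_1}{V_1}=1-\frac{d_1}{V_1}\le1-\frac{\rho_1}{1-p},\qquad
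0\le\frac{U_2}{V_2}=1-\frac{d_2}{V_2}\le1-\frac{\rho_2}{p}.
$$
Hence $\rho_2\le p\le1-\rho_1$, and $\psi(p)\ge\kappa$ by (A.2).

*Part (i), final claim.* If (2.4) holds, then some model has $\mathcal W=\emptyset$, so $\theta\le0$ by Theorem 2.1.

Conversely, let $\theta\le0$, which implies $\rho_2\le1-\rho_1$. The odds of $p^*$ are the geometric mean of the odds of $\rho_2$ and $1-\rho_1$, so $\rho_2\le p^*\le1-\rho_1$. With $w=p/(1-p)$,
$$
\psi(p)=(1-\rho_1)(1-\rho_2)+\rho_1\rho_2-\rho_1(1-\rho_2)w-\rho_2(1-\rho_1)/w.
$$
Thus $\psi(p^*)=[\sqrt{(1-\rho_1)(1-\rho_2)}-\sqrt{\rho_1\rho_2}]^2$, which is at least $\kappa$ by (2.2). ∎

**Proof of Theorem 2.4:**

*Lower bound.* Let $f(u)=|\mathcal T_X\cap(0,u)|$ and $g(u)=|\mathcal T_Y\cap(u,1)|$. Evaluating (A.1) at the thresholds gives $\mathcal T_X\subseteq A$ and $\mathcal T_Y\subseteq B$. Classify the pairs $(u,v)\in A\times B$ with $u<v$ by which coordinates lie in $\mathcal R$. Their total area is
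$$
|\mathcal T|+\int_{A\cap\mathcal R}g+\int_{B\cap\mathcal R}f+\bigl|\{(u,v)\in(A\cap\mathcal R)\times(B\cap\mathcal R):u<v\}\bigr|. \tag{A.10}
$$
This is at most $|\mathcal W|$ by (A.1), and it is at least the right side of (2.6).

*Construction.* Take data with full support. The sets $\mathcal T_X$ and $\mathcal T_Y$ are disjoint, since a point in both $(F_X(j),F_Y(j)]$ and $(F_Y(k),F_X(k)]$ would force both $j<k$ and $k<j$. Let $A_0$ be any finite union of left-open, right-closed intervals that contains $\mathcal T_X$ and is disjoint from $\mathcal T_Y$. I construct a model matching the data with $\delta=-1$ on $A_0$ and $\delta=1$ elsewhere. The idea is to rescale non-nested intervals to unit length, as in Roberts (1969).

Cut $(0,1)$ into left-open, right-closed cells at the boundary points of $A_0$ and at every value $F_X(i)$ with $F_X(i)=F_Y(i)$. Each nonempty interval $(F_X(j),F_Y(j)]$ lies in one cell. Indeed, it lies in $A_0$, and a tied value $F_X(i)=F_Y(i)$ in its interior would force both $i>j$ and $i<j$. The same holds for each nonempty $(F_Y(j),F_X(j)]$.

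Consider a cell $C\subseteq A_0$ and the categories $j$ with $\emptyset\ne(F_X(j),F_Y(j)]\subseteq C$. Let $\phi$ interpolate the points $(F_X(j),F_Y(j))$ linearly, with slope one outside their range. If there are no such categories, let $\phi(u)=u+1$. By full support, $\phi$ is an increasing bijection of $\mathbb R$ with $\inf_u[\phi(u)-u]>0$.

Let $h$ map $[0,\phi(0)]$ linearly onto $[0,1]$, and extend it to $\mathbb R$ by Abel's equation $h(\phi(u))=h(u)+1$. Then $h$ is continuous, strictly increasing, and piecewise linear on bounded intervals. For $u\in C$ and these categories $j$, set
$$
Q_X^*(u)=K_C+h(u),\qquad Q_Y^*(u)=K_C+h(u)-1,\qquad\gamma_j=K_C+h(F_X(j)),
$$
where $K_C$ is a constant. Because $h(F_Y(j))=h(F_X(j))+1$, for $u\in C$ we have
$$
Q_X^*(u)\le\gamma_j\iff u\le F_X(j),\qquad Q_Y^*(u)\le\gamma_j\iff u\le F_Y(j). \tag{A.11}
$$
On cells outside $A_0$, do the same with $X$ and $Y$ exchanged.

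The quantile values and thresholds assigned to each cell lie in a bounded interval. Choose the constants $K_C$ so that these intervals follow the order of the cells, with gaps between them. For a category with $F_X(j)=F_Y(j)$, put $\gamma_j$ in the gap at that cut. Then (A.11) holds for all $u$ and $j$, so the model with $\Gamma_j=\Lambda_j=\gamma_j$ matches the data. Full support forces the $\gamma_j$ to be strictly increasing.

Both quantile functions are left-continuous, strictly increasing, and piecewise linear, so the latent distributions have densities. In this model $A=A_0$ and
$$
\mathcal W=\{(u,v)\in A\times B:u<v\}.
$$

*Sharpness.* The function $f-g$ is continuous and nondecreasing, nonpositive at $0$, and nonnegative at $1$. Choose $c\in[0,1]$ with $f(c)=g(c)$, and take $A_0=\mathcal T_X\cup(\mathcal R\cap(c,1))$. The last term of (A.10) then vanishes, and the two integrals sum to $\int_{\mathcal R}\min\{f,g\}$. So (2.6) is attained.

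Finally, let $\tau_1<\tau_2$ with $(\tau_1,\tau_2)\notin\mathcal T$. If $\tau_1\notin\mathcal T_X$, take $A_0=\mathcal T_X$. Otherwise $\tau_2\notin\mathcal T_Y$, and take $A_0=(0,1)\setminus\mathcal T_Y$. In either case $(\tau_1,\tau_2)\notin\mathcal W$. ∎

**Proof of Theorem 2.5:**

Let $b=\mathrm E[F_Y^*(\Gamma_j)]$, so $b\ge F_Y(j)$.

(i) Since $\mathrm E[D(\Gamma_j)]\ge F_Y(j)-F_X(j)$, some $s$ has $D(s)\ge F_Y(j)-F_X(j)$. Apply (A.1).

(ii) Suppose $Q_X^*(\tau)\le Q_Y^*(\tau)$. Then every $s$ satisfies $F_X^*(s)\ge\tau$ or $F_Y^*(s)<\tau$. Hence
$$
\frac{F_X^*(s)}{\tau}+\frac{1-F_Y^*(s)}{1-\tau}\ge1,
$$
with strict inequality whenever $F_Y^*(s)<1$. Taking expectations at $s=\Gamma_j$ gives $F_X(j)/\tau+(1-b)/(1-\tau)\ge1$, strictly if $b<1$. Because $F_Y(j)\le b$ and $F_Y(j)<1$, the inequality in (2.7) fails. This holds for every $j$.

(iii) Since (2.7) fails, there is $\tau'\in(0,\tau)$ with $F_X(j)/\tau+[1-F_Y(j)]/(1-\tau')\ge1$ for all $j$. Define
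$$
\pi_1=\min\Bigl\{\frac{F_Y}{\tau'},1\Bigr\},\quad
\pi_2=\min\Bigl\{\frac{F_X}{\tau},1\Bigr\},\quad
\pi_3=\frac{(F_Y-\tau')^+}{1-\tau'},\quad
\pi_4=\frac{(F_X-\tau)^+}{1-\tau}.
$$
The choice of $\tau'$ gives $\pi_2\ge\pi_3$. The inequalities $F_X\le F_Y$ and $\tau'<\tau$ give $\pi_1\ge\pi_2$ and $\pi_3\ge\pi_4$. Use (A.8) with
$$
Q_Y^*(u)=2+u+4\cdot1\{u>\tau'\},\qquad Q_X^*(u)=4+u+4\cdot1\{u>\tau\}.
$$
The model matches the data because $\tau'\pi_1+(1-\tau')\pi_3=F_Y$ and $\tau\pi_2+(1-\tau)\pi_4=F_X$. It has $Q_X^*(\tau)=4+\tau<6+\tau=Q_Y^*(\tau)$. ∎

**Proof of Corollary 3.1:**

(i) Suppose all four limits cover and the plug-in bound is positive. Then (2.1) holds, and the true $\rho_1,\rho_2,\theta$, and $\omega$ are at least their plug-in values. Since $\omega\le1/2$, Theorem 2.1(ii) gives the claim.

(ii) The derivation of the lower bound from (A.10) uses only $\mathcal T_X\subseteq A$ and $\mathcal T_Y\subseteq B$. It therefore applies to any measurable subsets of these two sets. ∎
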